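# Classification difficulty and heavy tails in the weight matrix spectrum of a ReLU network: a sharp phase transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Meng and Yao (2021) observed that the weight spectra of networks trained on Gaussian mixtures pass from a light tail to a heavy tail as the signal-to-noise ratio (SNR) decreases, and asked how training produces this. We prove that such a transition occurs. We consider a two-layer ReLU network, with width proportional to the dimension, at the equilibrium of noisy gradient descent on the cross-entropy loss. Above an explicit critical SNR, the spectrum converges to a compactly supported deformation of the Marčenko-Pastur law. Below it, the top fraction $t$ of the eigenvalues carries a share at least $(1-o(1))(6\pi t)^{1/6}$ of the trace as $t\to0$, even after a diverging number of spikes is deleted. This holds for every law of the weights that asymptotically minimizes the training free energy. The bound is attained by such a law whose limiting spectrum has a power tail $x^{-6/5}$. The inputs are Gaussian and almost all neurons have the same norm, so the tail comes from correlations between neurons. The mechanism is that neurons fitting the label noise sample a spherical spin glass, whose glass transition is the heavy-tail transition.

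**Keywords:** Weight matrices, Heavy tailed spectrum, Classification difficulty, Spin glasses

## 1. Introduction

Random Matrix Theory offers a way to inspect a trained network without its data. At initialization the empirical spectral distribution (ESD) of a weight matrix follows the Marčenko-Pastur (MP) law. After training it often has a heavy tail, although the entries do not (Martin and Mahoney, 2021). The tail is informative about the quality of the model (Martin, Peng and Mahoney, 2021).

Meng and Yao (2021) identified the difficulty of the classification problem as a driving factor. On Gaussian mixtures with decreasing SNR, they saw the terminal spectrum move from Light Tail (LT) through Bulk Transition (BT) to Heavy Tail (HT). These data contain no power law, so the tail is created by training. Their paper closes by asking how.

Existing theory addresses neighbouring questions. Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021) obtain heavy tails for the probability law of the iterates; the latter leave the spectral question open. Wang et al. (2023) prove that the bulk is unchanged by gradient descent when the sample size is proportional to the width. Moniri and Hassani (2026), Lauditi et al. (2026) and Demir and Dogan (2026) describe outliers beside a random bulk. Hodgkinson, Wang and Mahoney (2025) propose an ensemble as a model of trained spectra, which Wilson et al. (2026) take as a hypothesis. Defilippis et al. (2025) derive heavy tails for quadratic networks from a target that already has a power-law spectrum. We know of no earlier proof of a transition driven by classification difficulty.

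Our contributions are as follows.

1. We prove a sharp transition for a two-layer ReLU network on a two-class Gaussian mixture, and give the equation of the critical SNR.
2. Above the critical SNR we find the limiting spectrum. Below it, we show that no equilibrium has a light tail, and that the lightest possible tail has exponent $6/5$. The exponent does not depend on the SNR, the temperature or the aspect ratio.
3. We show that the spectrum alone determines the phase, the SNR and a lower bound on the generalization gap.

The proofs build on several earlier ideas. Montanari and Urbani (2025) used spin glass methods, at a physics level of rigour, to study overfitting at the output scale considered here. Convex duality for noisy training appears in Nitanda et al. (2022). Building good states from Hessian spectra is due to Subag (2021), and using resolvents as step covariances to Jekel et al. (2025). The entropy estimate for martingales follows Eldan et al. (2020).

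Section 2 states the results and Section 3 derives a spectral criterion. Section 4 gives the main steps of the argument. All proofs are in the appendices.

## 2. Phase Transition with Gaussian Data

### 2.1 Gaussian data sets

The label $y$ is uniform on $\{\pm1\}$. The input $x\in\mathbb R^{d+1}$ is $y$ times a fixed vector of length $\mu\ge0$, plus standard Gaussian noise. Thus $\mathrm{SNR}=2\mu$. After a rotation, $x=(s,z)$ with $s\sim\mathcal N(y\mu,1)$, and $z\sim\mathcal N(0,I_d)$ independent of $(y,s)$. Put
$$\eta(s)=P(y=1\mid s)=(1+e^{-2\mu s})^{-1}.$$
The training set consists of $n$ independent samples.

### 2.2 Structure of the network

Let $\sigma(t)=\sqrt{2\pi}\max(t,0)$ and $\tilde x=(1,s,z)$. There are $2N$ neurons $\theta_j=(b_j,m_j,w_j)\in\mathbb R^{d+2}$, and
$$f(x)=\frac{\alpha}{N}\sum_{j=1}^{2N}a_j\,\sigma(\theta_j\cdot\tilde x),\qquad \alpha=\kappa T\sqrt{n/d}.$$
Half of the $a_j$ are fixed at $+1$ and half at $-1$. The gain $\kappa>0$ and the temperature $T>0$ are constants. The scale $\sqrt{n/d}$ is the one at which neurons of bounded norm begin to fit individual labels. Throughout,
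$$d\to\infty,\qquad d/(2N)\to c\in(0,\infty),\qquad d\log d\ll n\ll d^2/\log d .$$

The weight matrix $W$ has rows $(m_j,w_j)$. We study the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $S=\frac d{2N}W^TW$. Under the initialization $\theta_j\sim\gamma:=\mathcal N(0,I/d)$, their ESD tends to the MP law with ratio $c$ and mean one.

### 2.3 Optimization methodology

Let $\ell(t)=\log(1+e^{-t})$ and $L_n=\frac1n\sum_i\ell(y_if(x_i))$. Noisy gradient descent with weight decay is
$$d\theta_j=-(N\nabla_{\theta_j}L_n+T\theta_j)\,dt+\sqrt{2T/d}\;dB_j .$$
Its stationary law $P^*\propto e^{-NdL_n/T}\gamma^{\otimes2N}$ is the minimizer of the free energy
$$\mathcal F(P)=E_PL_n+\frac{T}{Nd}\,\mathrm{KL}(P\,\|\,\gamma^{\otimes 2N}).$$

We call a sequence of data-dependent laws $P$ an **equilibrium** if $\mathcal F(P)-\mathcal F(P^*)\to0$ in probability. This covers $P^*$ and any other training method that asymptotically reaches the same objective. Probabilities below refer jointly to the data and to weights drawn from $P$.

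### 2.4 The order parameter

Define
$$\xi(q)=q\arcsin q+\sqrt{1-q^2}-1,\qquad \chi_\beta(q)=\min\{\beta(1-q),\,(1-q^2)^{1/4}\},$$
$$\Phi(\beta)=\int_0^1\max_{0\le g\le1}\Big[\beta\sqrt{\xi''(q)}\,g-\frac{g^2}{2(1-q)}\Big]dq .$$
Here $\xi''(q)=(1-q^2)^{-1/2}$. The maximizer is $g_\beta=\chi_\beta\sqrt{\xi''}$, so $\Phi'(\beta)=\int_0^1\xi''\chi_\beta$. For $\beta\le1$ we have $\Phi(\beta)=\beta^2\xi(1)/2$.

For $\omega>0$, let $\psi_\omega(s)$ be the unique root in $(0,1)$ of
$$\eta(s)(1-\eta(s))\,\psi^2(e^{\omega\psi}-1)=1-\psi, \tag{1}$$
and set
$$p_\omega(y,s)=\psi_\omega(s)\,|\mathbf 1_{\{y=1\}}-\eta(s)|,\qquad R(\mu,\omega)=E\,p_\omega^2 .$$
So $p_\omega$ is the Bayes residual shrunk by the factor $\psi_\omega$. As $\omega\to0$, $R$ tends to the Bayes squared error $E[\eta(1-\eta)]$.

**Proposition 1.** *The system*
$$\rho^2=1+\beta\Phi'(\beta),\qquad \omega=2T\kappa^2\rho^2\,\Phi'(\beta)/\beta,\qquad \beta^2=\kappa^2\rho^2R(\mu,\omega) \tag{2}$$
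*has a unique positive solution $(\beta,\rho,\omega)$. The value $\beta$ is continuous and strictly decreasing in $\mu$, and tends to $0$ as $\mu\to\infty$. Moreover,*
$$\beta>1\iff \kappa^2R\big(\mu,\ \pi(\tfrac\pi2-1)T\kappa^2\big)>2/\pi. \tag{3}$$

Suppose the inequality in (3) holds at $\mu=0$, as it does when $\kappa^2>8/\pi$ and $T$ is small. Then there is a unique critical value $\mu_c>0$ at which $\beta=1$.

### 2.5 Three types of spectrum bulk

Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$, and put
$$K_\chi(\lambda)=\frac{1-\chi^2}{(1+\chi^2-\chi\lambda)^2},\qquad \Sigma_\beta(\lambda)=\int_0^1K_{\chi_\beta(q)}(\lambda)\,dq .$$
Let $\nu_\beta$ be the law of $\frac{\rho^2}2[\Sigma_\beta(\lambda)+\Sigma_\beta(-\lambda)]$ for $\lambda\sim\mathrm{sc}$. Its mean is $\rho^2$. Write $\Lambda_\beta(t)$ for the share of this mean carried by the top fraction $t$ of $\nu_\beta$.

Let $F_{c,\nu}$ be the generalized MP law, whose Stieltjes transform solves
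$$\mathsf s(\mathsf z)=\int\frac{\nu(dt)}{t(1-c-c\,\mathsf z\,\mathsf s(\mathsf z))-\mathsf z},$$
and write $F_\beta=F_{c,\nu_\beta}$.

**Proposition 2.**

*(i) If $\beta<1$, then $\Sigma_\beta(\lambda)=(1+\beta^2-\beta\lambda)^{-1}$ and $F_\beta$ has compact support. It tends to the MP law as $\beta\to0$.*

*(ii) If $\beta=1$, then $F_\beta((\rho^2x,\infty))\sim\frac{\sqrt2}{3\pi}x^{-3/2}$ as $x\to\infty$.*

*(iii) If $\beta>1$, then $F_\beta((\rho^2x,\infty))\sim\frac{\pi^{1/5}}6x^{-6/5}$ as $x\to\infty$, and $\Lambda_\beta(t)\sim(6\pi t)^{1/6}$ as $t\to0$.*

**Table 1.** The law $F_\beta$ as the SNR varies.

| SNR | Order parameter | Type of spectrum |
|---|---|---|
| $\mu\to\infty$ | $\beta\to0$ | LT: the MP law |
| $\mu>\mu_c$ | $\beta<1$ | BT: compact support |
| $\mu=\mu_c$ | $\beta=1$ | critical: tail $x^{-3/2}$ |
| $\mu<\mu_c$ | $\beta>1$ | HT: tail $x^{-6/5}$ |

### 2.6 Phase transition

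Let $\hat p_i=(1+e^{y_if(x_i)})^{-1}$ be the training residuals.

**Theorem 3.** *Let $(\beta,\rho,\omega)$ solve (2). Statements (a) to (c) hold for every equilibrium, in particular for $P^*$.*

*(a) In probability,*
$$\frac1{N}\sum_j\big[b_j^2+m_j^2+(|w_j|-\rho)^2\big]\to0,\qquad \frac1n\sum_i\big(\hat p_i-p_\omega(y_i,s_i)\big)^2\to0 .$$

*(b) If $\beta<1$, the ESD of $S$ converges in probability to $F_\beta$.*

*(c) For every $\beta$, every $t,\epsilon\in(0,1)$ and every $k\le(n/d)^{1-\epsilon}$,*
$$\frac{\sum_{k<j\le td}\lambda_j}{\sum_j\lambda_j}\ \ge\ \Lambda_\beta(t)-t-o_P(1).$$

*(d) For every $\beta$ there is an equilibrium, with neurons independent given the data, whose ESD converges in probability to $F_\beta$.*

For $\beta>1$, part (c) and Hölder's inequality show that $\frac1d\sum_{j>k}\lambda_j^{p}\to\infty$ for every $p>6/5$. Part (d) shows that both the exponent and the constant in $(6\pi t)^{1/6}$ are optimal. In the convention of Martin and Mahoney, who quote exponents of densities, the tail corresponds to $11/5$.

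**Remark.** The tail is not caused by large entries. Under $P^*$, averaged over the data, each $w_j/|w_j|$ is uniform on the sphere by rotation invariance. By (a), the histogram of the entries of $\sqrt d\,W$ tends to $\mathcal N(0,\rho^2)$ in every phase.

**Remark.** For $\beta\ge1$ we do not identify the limiting ESD of $P^*$ itself. Part (c) rules out a light bulk with at most $(n/d)^{1-\epsilon}$ spikes. It allows a spectrum more concentrated than $F_\beta$, including one in which $o(d)$ eigenvalues carry a positive share of the trace.

## 3. Spectral Criterion

Meng and Yao regard the spectrum as a record of the training process that can be read without test data. In the present model this is exact.

**Corollary 4.** *At every equilibrium the mean eigenvalue of $S$ converges in probability to $\rho^2$, and $\beta>1$ if and only if $\rho^2>\pi/2$. Given $\kappa$ and $T$, the mean eigenvalue yields consistent estimators of the SNR and of*
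$$E\big[\eta(1-\eta)(1-\psi_\omega^2)\big]>0 .$$
*This quantity is an asymptotic lower bound for the test mean squared residual minus the training mean squared residual.*

Thus the heavy tail appears when training has multiplied the mean eigenvalue by $\pi/2$.

## 4. Technical Details

Write $\tau=\frac1d\mathrm{tr}$, and let $\mathrm{Ent}$ be the binary entropy function. Put $\bar p=p_\omega$, $R=E\bar p^2$, $h=\kappa\sqrt R=\beta/\rho$, and
$$\Psi(h)=\max_{\varrho>0}\Big\{\Phi(h\varrho)+\log\varrho-\frac{\varrho^2-1}2\Big\},\qquad \mathcal V=E\,\mathrm{Ent}(\bar p)-2T\Psi(h).$$
We abbreviate "with probability tending to one" by w.h.p. A data-dependent quantity is *exponentially small* if it is w.h.p. at most $e^{-c'd}$ for some constant $c'>0$.

The first step constructs good networks.

**Proposition 5.** *There are data-dependent laws $\pi_\pm$ such that $\mathcal F(\pi_+^{\otimes N}\otimes\pi_-^{\otimes N})\le\mathcal V+o_P(1)$.*

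The second step proves the matching lower bound. It forces the neurons of any equilibrium to be close, in entropy, to independent samples from a spin glass.

**Proposition 6.** *We have $\mathcal F(P^*)\to\mathcal V$ in probability. There is a data-dependent function $H$ such that, with $Q_\pm\propto e^{\pm d\kappa H}\gamma$, every equilibrium satisfies*
$$\mathrm{KL}(P\,\|\,Q_+^{\otimes N}\otimes Q_-^{\otimes N})=o_P(Nd).$$
*Theorem 3(a) holds.*

The third step finds the directions that this spin glass prefers. Write $u=w/|w|$.

**Proposition 7.** *There is a data-dependent symmetric matrix $J$, with ESD tending to $\mathrm{sc}$ and $\|J\|\to2$, such that the following hold for every $\delta>0$.*

*(i) For each continuous function $B$, the probability $Q_\pm\big(|u^TB(\pm J)u-\int B\Sigma_\beta\,d\mathrm{sc}|>\delta\big)$ is exponentially small.*

*(ii) If $\beta<1$, then $\sup_C Q_\pm\big(|u^TCu-\tau(C\Sigma_\beta(\pm J))|>\delta\big)$ is exponentially small, the supremum being over symmetric $C$ with $\|C\|\le1$.*

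For $\beta<1$, the matrix $\Sigma_\beta(J)$ is the susceptibility of Thouless, Anderson and Palmer (1977). For $\beta\ge1$, the profile $\Sigma_\beta$ diverges at the edge of the semicircle. All neurons then put disproportionate mass on the same few eigenvectors of $J$, and this produces the tail.

## 5. Conclusion

A harder problem leaves larger residuals. The residuals set the strength of the random landscape in which each neuron lives, and past a threshold this landscape is glassy. We have shown that the threshold separates compact weight spectra from heavy ones.

The analysis concerns two classes, a fixed output layer and the equilibrium of noisy training. It remains open whether the ESD of $P^*$ converges to $F_\beta$ when $\beta\ge1$, how quickly minibatch SGD approaches equilibrium, and what happens in deeper networks.

## Appendix A. Preliminaries

On $\mathbb R^n$ we use $\langle e,e'\rangle=\frac1n\sum e_ie_i'$ and its norm $\|e\|$. The symbol $du$ is the uniform probability on the unit sphere of $\mathbb R^d$, and $X$ is a standard Gaussian variable or vector. When an error vanishes with an auxiliary parameter, we often let that parameter vary slowly enough with $d$ to make the error $o_P(1)$. Put
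$$M(e)=\frac1{\sqrt{nd}}\sum_ie_i(z_iz_i^T-I).$$

**(A1) Semicircle law.** The ESD of $M(\mathbf 1)$ tends to $\mathrm{sc}$ (Bai and Yin, 1988), and its norm tends to $2$ (Davidson and Szarek, 2001). Split the sample into finitely many blocks of size proportional to $n$. The corresponding matrices are independent and orthogonally invariant, so they converge to free semicircular variables in distribution and in norm (Collins and Male, 2014).

Since $E\tau(M(e)^2)=(1+1/d)\|e\|^2$, bounded deterministic vectors can be approximated by vectors with finitely many values. Hence $(M(e),M(e'))$ is asymptotically distributed as a semicircular pair $(\mathfrak s_e,\mathfrak s_{e'})$ with covariance $\langle\cdot,\cdot\rangle$. We write $\varphi$ for the limiting trace.

Let $U_j$ be the orthonormal polynomials of $\mathrm{sc}$. A standard semicircular pair with correlation $\varrho$ satisfies $\varphi(U_j(\mathfrak s)U_k(\mathfrak s'))=\mathbf 1_{\{j=k\}}\varrho^j$. For $0\le\chi<1$ we have $(1+\chi^2-\chi\lambda)^{-1}=\sum_j\chi^jU_j$ and $K_\chi=\sum_j(j+1)\chi^jU_j$. We will use
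$$\int K_\chi\,d\mathrm{sc}=1,\quad\int\lambda K_\chi\,d\mathrm{sc}=2\chi,\quad\int\sqrt{K_\chi}\,d\mathrm{sc}=\sqrt{1-\chi^2},\quad \int\log(1+\chi^2-\chi\lambda)\,d\mathrm{sc}=\frac{\chi^2}2. \tag{4}$$

**(A2) Two covariance classes.** Suppose $W$ has independent Gaussian rows, $N$ with covariance $C_+/d$ and $N$ with covariance $C_-/d$, where $\|C_\pm\|$ is bounded. The Stieltjes transform of $S$ is then $\tau(\mathcal Q)+o_P(1)$, where
$$\mathcal Q=\Big(\sum_\pm\frac{C_\pm}{2(1+c\delta_\pm)}-\mathsf z\Big)^{-1},\qquad\delta_\pm=\tau(C_\pm\mathcal Q).$$
The solution with $\delta_\pm$ in the upper half plane is unique (Benaych-Georges and Couillet, 2016).

**(A3) Chaining.** Let $Y_i(\theta)$ be independent centered processes on a bounded subset of $\mathbb R^{O(d)}$. Suppose their sub-exponential norms are at most $\delta$, and those of their increments at most $C|\theta-\theta'|$. Bernstein's inequality and chaining give, for $n\ge d$,
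$$E\sup_\theta\Big|\frac1{\sqrt{nd}}\sum_iY_i(\theta)\Big|\le C'\delta\log(2+1/\delta).$$
Applied to increments, this also gives asymptotic equicontinuity.

**(A4) Universality.** Let $Y_i(u)$ be independent centered processes with bounded sub-exponential norms. Let $G_i$ be Gaussian processes with the same covariances, let $\pi$ be a finite measure, and let $\varepsilon=O(\sqrt{d/n})$. Then
$$\log\int e^{\varepsilon\sum Y_i}d\pi=E\log\int e^{\varepsilon\sum G_i}d\pi+o_P(d).$$
This is the replacement argument of Carmona and Hu (2006). For a Gibbs average $\langle\cdot\rangle$ independent of $Y$, consider $t\mapsto\log\langle e^{tY}\rangle$. The means of its first two derivatives at $0$ depend only on the covariance. Its third derivative is at most $C\langle|Y|^3e^{tY}\rangle\langle e^{-tY}\rangle$, which has bounded mean for small $t$. The total replacement error is thus $O(n\varepsilon^3)=o(d)$. The Efron-Stein inequality bounds the variance by $O(n\varepsilon^2)=O(d)$.

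**(A5) Spin glass bounds.** Let $G$ be a centered Gaussian process on the sphere with covariance $d\,\zeta(u\cdot u')$, where $\zeta(q)=\sum_{p\ge2}c_pq^p$, $c_p\ge0$ and $\zeta'(1)<\infty$. Let $\mathsf x$ be a distribution function on $[0,1]$ that equals $1$ near $1$, and let $\Delta(q)=\int_q^1\mathsf x$. The Crisanti-Sommers formula (Talagrand, 2006; Chen, 2013) gives
$$\limsup\frac1dE\log\int e^{G}du\le\frac12\int_0^1\Big[\zeta''\Delta+\frac1\Delta-\frac1{1-q}\Big]dq. \tag{5}$$
It is stated for rapidly decaying $c_p$, but by Jensen's inequality the terms with $p>p_0$ add at most $\frac12\sum_{p>p_0}c_p$. For $\zeta=\beta^2\xi$, the concave function $\Delta=\chi_\beta/\beta$ is admissible, and the right side equals $\Phi(\beta)$.

Now let $\zeta$ be even and $\mathsf x$ a step function. Guerra's interpolation (Guerra, 2003; Aizenman et al., 2003; Talagrand, 2006, Section 3) gives, for any finite measure $\pi$ on the sphere,
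$$E\log\int e^Gd\pi\le Y_0-\frac d2\int_0^1q\,\zeta''\mathsf x\,dq. \tag{6}$$
To obtain $Y_0$, start from $Y(v)=\log\int e^{\sqrt d\,v\cdot u}d\pi$ and go through the steps of $\mathsf x$ from right to left. On a step where $\zeta'$ increases by $t$, replace $Y(v)$ by $\mathsf x^{-1}\log Ee^{\mathsf xY(v+\sqrt tX)}$. Finally set $v=0$.

**(A6) Entropy.** If $B$ is a Brownian motion and $v$ is adapted, the law of $B_1+\int_0^1v_t\,dt$ has relative entropy at most $\frac12E\int_0^1|v_t|^2dt$ with respect to $\mathcal N(0,I)$ (Lehec, 2013).

## Appendix B. Proofs

### B.1 Proof of Proposition 1

The function $\Phi$ is convex, being a supremum of affine functions. Since $\Phi'(\beta)/\beta$ is nonincreasing, $\Phi$ is concave in $\beta^2$. The expression defining $\Psi$ is therefore strictly concave in $\varrho^2$. Its unique maximizer $\rho$ is characterized by the first equation of (2) with $\beta=h\rho$.

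That equation gives $h^{-2}=\beta^{-2}+\Phi'(\beta)/\beta$, so $\beta\mapsto h$ is an increasing bijection of $(0,\infty)$. Also $\Psi$ is convex and increasing, with $\Psi'(h)=\rho\Phi'(\beta)$. The system becomes
$$h^2=\kappa^2R(\mu,\omega),\qquad\omega=2T\kappa^2\Psi'(h)/h. \tag{7}$$
The continuous function $h\mapsto\kappa^2R(\mu,\omega(h))-h^2$ is positive near $0$ and negative for $h>\kappa$, so a solution exists.

Take any solution and let $\bar p=p_\omega$. Then $E[y\bar p\mid s]=0$. Equation (1) says that the two values of $\mathrm{Ent}'(\bar p)-\omega\bar p$ at $y=\pm1$ sum to zero. Hence
$$\mathrm{Ent}'(\bar p)=y\bar F(s)+\omega\bar p \tag{8}$$
for a continuous function $\bar F$ with $|\bar F(s)|\le C(1+|s|)$.

Equations (7) and (8) are the first-order conditions for maximizing
$$E\,\mathrm{Ent}(p)-2T\Psi\big(\kappa(Ep^2)^{1/2}\big)$$
over functions $p(y,s)\in[0,1]$ with $E[yp\mid s]=0$. This functional is strictly concave, so $\bar p$ and $h$ are unique.

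By (1), $\psi^2\eta(1-\eta)=(1-\psi)/(e^{\omega\psi}-1)$ is a strictly increasing function of $\eta(1-\eta)=(2\cosh\mu s)^{-2}$. The variable $|\mu s|$ increases stochastically with $\mu$, so $R(\mu,\omega)$ decreases strictly to $0$. Together with uniqueness of the zero, this gives continuity, monotonicity and the limit of $\beta$. Finally, $\beta=1$ corresponds to $\rho^2=\pi/2$, $h^2=2/\pi$ and $\omega=\pi(\frac\pi2-1)T\kappa^2$, which gives (3). ∎

### B.2 Proof of Proposition 2

We have $K_\chi=\partial_\chi[\chi/(1+\chi^2-\chi\lambda)]$. Hence $\Sigma_\beta=(1+\beta^2-\beta\lambda)^{-1}$ for $\beta\le1$, which proves (i) and gives $\Sigma_1(2-\varepsilon)=1/\varepsilon$.

For $\beta>1$ we have $\chi_\beta(q)=1-q^2/4+O(q^4)$ near $0$, and $\chi_\beta$ is bounded away from $1$ elsewhere. Substituting $q=2\varepsilon^{1/4}v$ gives
$$\Sigma_\beta(2-\varepsilon)\sim\int_0^\infty\frac{q^2/2}{(q^4/16+\varepsilon)^2}dq=4\varepsilon^{-5/4}\int_0^\infty\frac{v^2\,dv}{(1+v^4)^2}=\frac{\pi}{2\sqrt2}\,\varepsilon^{-5/4}.$$
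Also $\mathrm{sc}([2-\varepsilon,2])\sim\frac2{3\pi}\varepsilon^{3/2}$. Counting both edges gives the stated tails for $\nu_\beta$, and the asymptotics of $\Lambda_\beta$.

It remains to pass from $\nu_\beta$ to $F_\beta$. Let $S$ be a Gaussian sample covariance matrix whose population matrix $C$ is bounded and has limiting ESD $\nu$. Then $E\tau[(S-C)^2]\to c(\int x\,d\nu)^2$. By the Hoffman-Wielandt inequality, the quantile functions of $F_{c,\nu}$ and $\nu$ are within $\sqrt c\int x\,d\nu$ in $L^2(0,1)$. Truncation and Fatou's lemma extend this to $\nu_\beta$.

The integrals of the two quantile functions over $(1-t,1)$ thus differ by $O(\sqrt t)$. This is negligible against $t^{1/3}$ in case (ii) and $t^{1/6}$ in case (iii). The monotone density theorem shows that the tails are equivalent. ∎

### B.3 Proof of Proposition 5

The plan is to find a good law of neurons against every residual vector, and then to apply the minimax theorem.

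**Step 1. A uniform semicircle law.** Let $F$ be Lipschitz, and let $F_1,F_2$ be bounded and Lipschitz. We claim that, uniformly over $e,e'\in[-C,C]^n$,
$$\tau F(M(e))=\varphi F(\mathfrak s_e)+o_P(1),\qquad \tau[F_1(M(e))F_2(M(e'))]=\varphi[F_1(\mathfrak s_e)F_2(\mathfrak s_{e'})]+o_P(1). \tag{9}$$
For each deterministic sequence $(e,e')$ this is (A1).

Let $Z$ be the matrix with rows $z_i$. The event $\|Z\|\le2\sqrt n$ holds w.h.p. On it, both traces are $C'/d$-Lipschitz in $Z$ for the Frobenius norm. They are also $C'\sqrt{n/d}$-Lipschitz in $(e,e')$ for the supremum norm. Extend them to Lipschitz functions of all $Z$. By Gaussian concentration, a deviation $\delta$ from the median has probability at most $2e^{-c'\delta^2d^2}$. A net of mesh $1/d$ has $e^{O(n\log d)}=e^{o(d^2)}$ points, so a union bound proves (9).

**Step 2. A martingale.** Fix $\delta>0$ and a continuous $g:[0,1]\to[0,1)$ that vanishes near $1$. Extend $K_\chi$ by constants outside $[-2,2]$. Let $\sigma_q(t)=E\sigma(t+\sqrt{1-q}\,X)$. Then
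$$\sigma_q''(t)=\frac{e^{-t^2/(2(1-q))}}{\sqrt{1-q}},\qquad E\sigma_q''(\sqrt qX)=1,\qquad E\sigma_q''(\sqrt qX)^2=\xi''(q).$$
For $r\in[-1,1]^n$ with $\|r\|\ge\delta$, define
$$J_r=\frac{M(r)}{\|r\|},\qquad M_q(u)=\frac{M\big((r_i\sigma_q''(u\cdot z_i))_i\big)}{\|r\|\sqrt{\xi''(q)}},\qquad\Gamma_q(u)=\Big(\frac{K_{g(q)}(M_q(u))}{\tau K_{g(q)}(M_q(u))}\Big)^{1/2}.$$
The matrix $\Gamma_q$ is bounded and Lipschitz in $u$. It equals $I$ near $q=1$, and $\tau(\Gamma_q^2)=1$. Given the data, solve
$$du_q=d^{-1/2}\,\Gamma_q(u_q)\,dB_q,\qquad u_0=0.$$

In the rest of Steps 2 and 3, expectations are over $B$ and errors are uniform in $r$. We have $E|u_q|^2=q$. For an independent copy $u'$, both $|u_q|^2-q$ and $u_q\cdot u_q'$ have variance $O(1/d)$.

For independent copies $Y,Y'$ of a random vector in a Hilbert space, and a fixed vector $C$,
$$E|\langle C,Y\rangle|=\big\langle C,E[\mathrm{sgn}\langle C,Y\rangle\,Y]\big\rangle\le\|C\|\,(E|\langle Y,Y'\rangle|)^{1/2}. \tag{10}$$

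Let $\phi$ be a bounded Lipschitz function on $\mathbb R^2$. Put
$$Y_i=\phi(u_q\cdot z_i,u_q'\cdot z_i)-E\phi(\sqrt qX,\sqrt qX').$$
By (A3), applied to four vectors in a ball, $\langle Y,Y'\rangle$ is within $o(1)$ of its population value. That value tends to $0$, because the four vectors are asymptotically orthogonal with squared norms $q$. So (10) gives $E|\frac1n\sum_ir_i^2Y_i|\to0$.

Combine this with (9). For fixed $q<1$, any two of $M_q(u_q)$, $M_q(u_q')$ and $J_r$ behave as a standard semicircular pair. The first two have correlation $1/\xi''(q)$, and each has correlation $\xi''(q)^{-1/2}$ with $J_r$. By (4), in $L^1$,
$$\tau(\Gamma_q)\to\sqrt{1-g(q)^2},\qquad\tau(\Gamma_q^2M_q)\to2g(q). \tag{11}$$

**Step 3. Energy, entropy and covariance.** Since $\sigma_0(0)=1$, Itô's formula gives
$$E\frac1{\sqrt{nd}}\sum_ir_i[\sigma(u_1\cdot z_i)-1]=\frac{\|r\|}2\int_0^1\sqrt{\xi''}\,E\tau(\Gamma_q^2M_q)\,dq=\|r\|\int_0^1\sqrt{\xi''}\,g\,dq+o(1). \tag{12}$$
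Away from $q=1$ we used (11) and dominated convergence. Near $q=1$ we have $\Gamma_q=I$, and the integrand is at most
$$(1-q)^{-1/2}(nd)^{-1/2}\sum_i\big||z_i|^2/d-1\big|=(1-q)^{-1/2}O_P(\sqrt n/d).$$

For the entropy, put $V(q)=1+\int_0^q\frac{1-g(p)^2}{(1-p)^2}dp$ and change time to $t=1-1/V(q)\in[0,1]$. Then $\sqrt d\,u_1=\int_0^1\tilde\Gamma_t\,d\tilde B_t$, where $\tilde\Gamma=\Gamma/\sqrt{t'}$ and $t'=V'/V^2$. By the stochastic Fubini theorem,
$$\sqrt d\,u_1=\tilde B_1+\int_0^1v_t\,dt,\qquad v_t=\int_0^t\frac{\tilde\Gamma_p-I}{1-p}\,d\tilde B_p .$$
So (A6) and (11) bound $\frac2d\mathrm{KL}(\mathrm{law}(u_1)\,\|\,\mathcal N(0,I/d))$ by
$$\int_0^1V\,E\tau\big[(\Gamma_q-\sqrt{t'})^2\big]dq=\int_0^1\Big[V-2(1-q)V'+\frac{V'}V\Big]dq+o(1).$$
With $\tilde V=(1-q)V$, the last integrand equals $(\log\tilde V-\tilde V)'+g^2/(1-q)$. Since $\tilde V(0)=\tilde V(1)=1$,
$$\frac1d\mathrm{KL}\big(\mathrm{law}(u_1)\,\|\,\mathcal N(0,I/d)\big)\le\int_0^1\frac{g^2}{2(1-q)}dq+o(1). \tag{13}$$

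For the covariance, let $\chi=g(q)/\sqrt{\xi''(q)}$ and $Y=\Gamma_q(u_q)^2-K_\chi(J_r)$. By (A1), each of the four products in $\tau(YY')$ tends to $\sum_j(j+1)^2\chi^{2j}$, so $E|\tau(YY')|\to0$. Moreover, $u_1^TCu_1-\int_0^1\tau(C\Gamma_q^2)dq$ is centered with variance $O(1/d)$. By (10),
$$\sup_{\|C\|\le1}E\big|u_1^TCu_1-\tau(C\Sigma^g(J_r))\big|\to0,\qquad\Sigma^g:=\int_0^1K_{g/\sqrt{\xi''}}\,dq. \tag{14}$$

If $\|r\|<\delta$, we take $\Gamma=I$ instead. Then (13) still holds, and (12) holds with an extra error $O(\delta)$.

**Step 4. Minimax.** Choose $g$ within $\delta$ of $g_\beta$ in $L^1$, such that the integrals in (12) and (13) are within $\delta$ of their values at $g_\beta$. These values are $\Phi'(\beta)$ and $\beta\Phi'(\beta)-\Phi(\beta)$.

Choose a finite combination $F(s)$ of ReLUs with $E|F-\bar F|\le\delta$. By homogeneity, $F$ is a difference of two averages of neurons of the form $(b,m,0)$. Smooth these two mixing laws by $\mathcal N(0,\delta^2I/d)$ to obtain laws $\pi^F_\pm$, whose relative entropy is $O_\delta(d)$.

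Given $p\in[0,1]^n$, put $r_i=y_ip_i$. Under $\pi^0_\pm$, let $w=\rho u_1$, where $u$ is the martingale built from $\pm r$, and let $b,m$ be independent $\mathcal N(0,1/d)$ variables. Define the trial pair
$$\pi^p_\pm=(1-1/\alpha)\pi_\pm^0+\alpha^{-1}\pi^F_\pm .$$
For any pair $\pi=(\pi_+,\pi_-)$, let $f_\pi=\alpha(E_{\pi_+}-E_{\pi_-})\sigma(\theta\cdot\tilde x)$ and
$$\mathcal L(\pi,p)=\frac1n\sum_i\big[\mathrm{Ent}(p_i)-p_iy_if_\pi(x_i)\big]+\frac Td\sum_\pm\mathrm{KL}(\pi_\pm\|\gamma).$$

We now evaluate $\mathcal L(\pi^p,p)$. The constant $-1$ in (12) cancels between the two signs. The coordinates $b,m$ under $\pi^0_\pm$ contribute $O(\alpha/\sqrt d)=o(1)$. Scaling by $\rho$ adds $(\rho^2-1)/2-\log\rho$ to (13). By (7), $2T\kappa\rho\Phi'(\beta)=\omega\sqrt R$ and $2T\beta\Phi'(\beta)=\omega R$. So w.h.p., for all $p$,
$$\mathcal L(\pi^p,p)\le\frac1n\sum_i[\mathrm{Ent}(p_i)-p_iy_iF(s_i)]-\omega\sqrt R\,\|p\|+\omega R-2T\Psi(h)+C\delta .$$

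Use $\sqrt R\,\|p\|\ge\langle\bar p,p\rangle-o_P(1)$ and $\mathrm{Ent}(p)-pt\le\ell(t)$. By the law of large numbers, the right side is w.h.p. at most
$$E\,\ell(y\bar F+\omega\bar p)+\omega R-2T\Psi(h)+C'\delta=\mathcal V+C'\delta .$$
The equality follows from (8) and $E[y\bar p\mid s]=0$.

The function $\mathcal L$ is convex in $\pi$, and concave and continuous in $p$ on a compact cube. By Ky Fan's minimax theorem, some finite mixture $\pi$ of trial pairs satisfies $\max_p\mathcal L(\pi,p)\le\mathcal V+C''\delta$. This maximum equals $L_n(f_\pi)+\frac Td\sum_\pm\mathrm{KL}(\pi_\pm\|\gamma)$.

Finally draw the neurons independently from $\pi_\pm$. Since $\ell''\le1/4$, the expected loss exceeds $L_n(f_\pi)$ by at most
$$\frac1{8n}\sum_i\mathrm{Var}f(x_i)=O_P(\alpha^2/N)=o_P(1).$$
Let $\delta\to0$ slowly. ∎

### B.4 Proof of Proposition 6

**Step 1. A dual vector.** Let $\bar r_i=y_i\bar p(y_i,s_i)$. We correct this vector so as to remove the part of the landscape that is linear in $z$. Cut $[-L,L]$ into intervals $I$ of length $1/L$. Put $r_i=\bar r_i\mathbf 1_{\{|s_i|\le L\}}$ and
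$$v_I=\frac1{nP(s\in I)}\sum_{s_i\in I}r_iz_i,\qquad r_i'=r_i-\sum_I\mathbf 1_{\{s_i\in I\}}v_I\cdot z_i,\qquad H(\theta)=\frac1{\sqrt{nd}}\sum_ir_i'\,\sigma(\theta\cdot\tilde x_i).$$

We have $|v_I|=O_P(\sqrt{d/n})$. Separating the $i$-th term of $v_I$ gives $\max_i|v_I\cdot z_i|=O_P(\sqrt{d\log n/n})=o_P(1)$. On $[-L,L]$, $\bar p$ is bounded away from $0$ and $1$. So $p_i':=y_ir_i'\in[0,1]$ for all $i$, w.h.p.

By (A3) and Gaussian integration by parts, uniformly over $|v|,|\theta|\le1$,
$$\frac1{\sqrt{nd}}\sum_{s_i\in I}(v\cdot z_i)\sigma(\theta\cdot\tilde x_i)=\sqrt{\frac nd}\,E[\mathbf 1_{\{s\in I\}}\sigma'(\theta\cdot\tilde x)]\;v\cdot w+O_P(1).$$
Apply this in the direction of $v_I$. Writing $I(i)$ for the interval containing $s_i$, we get
$$H(\theta)=\frac1{\sqrt{nd}}\sum_ir_i\big\{\sigma(\theta\cdot\tilde x_i)-E[\sigma'(\theta\cdot\tilde x)\mid s\in I(i)]\,w\cdot z_i\big\}+o_P(1).$$

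Define
$$\sigma^\perp(\theta;x)=\sigma(\theta\cdot\tilde x)-E[\sigma(\theta\cdot\tilde x)\mid s]-E[\sigma'(\theta\cdot\tilde x)\mid s]\,w\cdot z,\qquad H^\perp(\theta)=\frac1{\sqrt{nd}}\sum_i\bar r_i\,\sigma^\perp(\theta;x_i).$$
The terms $\bar r_iE[\sigma\mid s_i]$ are centered because $E[\bar r\mid s]=0$. They depend only on $(b,m,|w|)$, so their sum is uniformly $O_P(\sqrt n)$.

The vector $E[\sigma'\mid s]\,w$ is $C(1+|s|)$-Lipschitz in $\theta$ and $C|m|$-Lipschitz in $s$. Hence (A3) applies to the remaining difference between $H$ and $H^\perp$, with a norm that vanishes as $L\to\infty$. Letting $L\to\infty$ slowly gives
$$\sup_{|\theta|\le1}|H-H^\perp|=o_P(1),\qquad\|p'-\bar p\|=o_P(1).$$
Both $H$ and $H^\perp$ are positively homogeneous. By (A3), they are $O_P(1)$ and asymptotically equicontinuous on the unit ball.

**Step 2. The partition functions.** Fix $(b,m,\varrho)$ with $\varrho>0$. The process $u\mapsto d\kappa H^\perp(b,m,\varrho u)$ has covariance $d\,\zeta(u\cdot u')$. By the Hermite expansion in $z$, $\zeta$ has the form required in (A5). Differentiating twice gives the bivariate Gaussian density at the kink:
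$$\zeta''(q)=\frac{\kappa^2\varrho^2}{\sqrt{1-q^2}}\,E\Big[\bar r^2\exp\Big(-\frac{(b+ms)^2}{\varrho^2(1+q)}\Big)\Big]\le(h\varrho)^2\xi''(q).$$
By (A4) and (5),
$$\frac1d\log\int e^{\pm d\kappa H(b,m,\varrho u)}du\le\Phi(h\varrho)+o_P(1).$$

Under $\gamma$, the triple $(b,m,|w|)$ has large deviation rate $(b^2+m^2+\varrho^2-1)/2-\log\varrho$ at speed $d$. Large $|\theta|$ is negligible by homogeneity, and equicontinuity reduces the rest to finitely many triples. Thus $Z_\pm=\int e^{\pm d\kappa H}d\gamma$ satisfies
$$\tfrac1d\log Z_\pm\le\Psi(h)+o_P(1). \tag{15}$$
The maximizing triple is $(0,0,\rho)$, and it is unique. So the part of $e^{-d\Psi(h)}Z_\pm$ coming from $\{|b|+|m|+||w|-\rho|>\delta\}$ is exponentially small.

**Step 3. Duality.** Let $\mathrm{kl}$ be the Bernoulli relative entropy. For $p\in[0,1]$,
$$\ell(t)=\mathrm{Ent}(p)-pt+\mathrm{kl}\big(p\,\|\,(1+e^t)^{-1}\big).$$
Write $Q=Q_+^{\otimes N}\otimes Q_-^{\otimes N}$. For every $P$ we obtain the identity
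$$\mathcal F(P)=\frac1n\sum_i\mathrm{Ent}(p_i')-\frac Td\log(Z_+Z_-)+\frac T{Nd}\mathrm{KL}(P\|Q)+\frac1n\sum_iE_P\,\mathrm{kl}(p_i'\|\hat p_i).$$

By (15), the first two terms sum to at least $\mathcal V-o_P(1)$. Proposition 5 therefore gives $\mathcal F(P^*)\to\mathcal V$, and equality in (15) for both signs. For any equilibrium, the last two terms tend to $0$. Pinsker's inequality then gives the second half of Theorem 3(a).

It also follows that $Q_\pm(|b|+|m|+||w|-\rho|>\delta)$ is exponentially small. Recall that for any probability measures $\pi,\pi'$ and any event $\mathcal A$,
$$\pi(\mathcal A)\le\frac{\mathrm{KL}(\pi\|\pi')+\log2}{\log(1/\pi'(\mathcal A))}. \tag{16}$$
The relative entropies of the marginals of $P$ sum to at most $\mathrm{KL}(P\|Q)$. So an exponentially $Q_\pm$-small event occurs for only $o_P(N)$ neurons.

Finally, for some $L=O_P(1)$, homogeneity gives $E_{Q_\pm}\exp(\frac d4|\theta|^2\mathbf 1_{\{|\theta|>L\}})\le2$. The variational formula for entropy then yields $\frac1N\sum_jE_P|\theta_j|^2\mathbf 1_{\{|\theta_j|>L\}}\to0$. This proves the first half of Theorem 3(a). ∎

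### B.5 Proof of Proposition 7

We treat $Q_+$. For $Q_-$, change the signs of $J$ and $G$ below. We condition throughout on the pairs $(y_i,s_i)$.

**Step 1. Separating the quadratic part.** For $|u|=1$,
$$\sigma^\perp((0,0,u);x)=\tfrac12\big((u\cdot z)^2-1\big)+\phi(u\cdot z),\qquad\phi(t)=\sqrt{\pi/2}\,|t|-\tfrac12(t^2+1).$$
Replace $\bar r$ by a uniform approximation $r^\circ$ with finitely many values. By (A3), the error in $H^\perp(0,0,\cdot)$ vanishes as the approximation is refined. Put $J=M(r^\circ)/\|r^\circ\|$. By (A1), its ESD tends to $\mathrm{sc}$ and its norm to $2$.

For each level set of $r^\circ$, let $Z_1$ be the corresponding block of rows of $Z$. Let $\mathcal W$ be an independent copy of $Z_1^TZ_1$, and put
$$\tilde Z_1=Z_1(Z_1^TZ_1)^{-1/2}\,\mathcal W^{1/2}.$$
By the polar decomposition, $\tilde Z_1$ is a standard Gaussian matrix independent of $Z_1^TZ_1$. So the new rows $\tilde z_i$ are independent of $J$. Moreover, $Z_1=\tilde Z_1C$ with $\|C-I\|=O_P(\sqrt{d/n})$.

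We have $E\phi(\varrho X)=-(\varrho-1)^2/2$. Replacing $u$ by $Cu$ therefore changes the mean of $(nd)^{-1/2}\sum_i\phi(u\cdot\tilde z_i)$ by $O_P(\sqrt{d/n})$. By (A3), it changes the centered part by $o_P(1)$. Refining $r^\circ$ slowly, we obtain, uniformly in $u$,
$$d\kappa H(0,0,\rho u)=\frac{d\beta}2u^TJu+G(u)+o_P(d),\qquad G(u)=\frac{\beta}{\|r^\circ\|}\sqrt{\frac dn}\sum_ir_i^\circ\phi(u\cdot\tilde z_i).$$
Here $G$ is independent of $J$ and has covariance $d\,\zeta(u\cdot u')$, where now $\zeta(q)=\beta^2(\xi(q)-q^2/2)$.

Define the finite measure
$$\Pi(du)=\exp\Big(\frac{d\beta}2u^TJu+G(u)-d\Phi(\beta)\Big)du .$$
Use equicontinuity, the concentration of $(b,m,|w|)$, and equality in (15). For each $\delta>0$, w.h.p. and simultaneously for all sets $\mathcal A$,
$$Q_+(u\in\mathcal A)\le e^{\delta d}\,\Pi(\mathcal A)+e^{-c_\delta d}.$$
It therefore suffices to prove (i) and (ii) for $\Pi$.

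**Step 2. A bound with an arbitrary quadratic term.** Let $A$ be a bounded symmetric matrix that is a function of $J$. Let $l$ satisfy $l'=\zeta''\mathsf x$, with $l(0)-\lambda_{\max}(A)$ bounded below by a positive constant. We claim
$$\frac2d\log\int e^{\frac d2u^TAu+G}du\le\int_0^1l\,dq-1-\tau\log(l(1)-A)+\int_0^1\zeta''\,\tau(l(q)-A)^{-1}dq+o_P(1). \tag{17}$$

By (A4) we may take $G$ Gaussian, and by approximation we may take $\mathsf x$ to be a step function. Apply (6) with $\pi=e^{du^TAu/2}du$. To bound $Y(v)$, consider the Gaussian integral
$$\int_{\mathbb R^d}\exp\Big(-\frac d2u^T(l(1)-A)u\Big)\cosh(\sqrt d\,v\cdot u)$$
with respect to Lebesgue measure. Restrict it to $1\le|u|\le1+1/d$, and use that $\cosh$ increases along rays. This gives, uniformly in $v$,
$$Y(v)\le\frac d2\big[l(1)-1-\tau\log(l(1)-A)\big]+\frac12v^T(l(1)-A)^{-1}v+o(d).$$
In each eigendirection of $A$, the recursion is computed from
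$$\frac1{\mathsf x}\log E\exp\frac{\mathsf x(v+\sqrt tX)^2}{2a}=\frac{v^2}{2(a-\mathsf xt)}+\frac1{2\mathsf x}\log\frac a{a-\mathsf xt}.$$
The logarithms add up to the last integral in (17). Since $l(1)-\int_0^1ql'=\int_0^1l$, the claim follows.

**Step 3. Proof of (i).** Write $\chi=\chi_\beta$, and take $\Delta=\chi/\beta$ and $\mathsf x=-\Delta'$. Let $q_*$ be the least point from which $\Delta=1-q$; it is $0$ if $\beta\le1$. Put $\Delta_*=1-q_*$.

On $[0,q_*]$ set $l=\beta^2\Delta+1/\Delta$. On $(0,q_*)$ we have $\Delta^{-2}=\beta^2\xi''$, which gives $l'=\zeta''\mathsf x$ and $\zeta''\Delta^2=1-\chi^2$. Extend $l$ to $[q_*,1]$ by $l'=\zeta''$. Then $l\ge2\beta$, and on $[0,q_*]$,
$$l-\beta\lambda=(1+\chi^2-\chi\lambda)/\Delta .$$

Let $B\ge0$ be continuous and let $\varepsilon\ge0$. Apply (17) to $A=\beta J-\varepsilon B(J)$, with $l$ shifted up by a small constant, and then let the shift vanish. The integral over $[q_*,1]$ is explicit. The limiting bound is
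$$\mathcal U(\varepsilon)=\int_0^1l\,dq-1+\int\Big[-\log(l(q_*)-\beta\lambda+\varepsilon B)+\int_0^{q_*}\frac{\zeta''\,dq}{l-\beta\lambda+\varepsilon B}\Big]d\mathrm{sc}.$$

We have $\int_{q_*}^1l=1+\beta^2\Delta_*^2+\int_{q_*}^1\zeta''\Delta$. By (4),
$$\mathcal U(0)=\int_0^{q_*}\Big(\beta^2\Delta+\frac1\Delta\Big)+\frac{\beta^2\Delta_*^2}2+\log\Delta_*+\int_0^1\zeta''\Delta=2\Phi(\beta).$$
So the bound is exact at $\varepsilon=0$. By Fatou's lemma,
$$\liminf_{\varepsilon\downarrow0}\frac{\mathcal U(0)-\mathcal U(\varepsilon)}\varepsilon\ge\int B\Big[\frac{\Delta_*}{1+\chi(q_*)^2-\chi(q_*)\lambda}+\int_0^{q_*}K_{\chi(q)}\,dq\Big]d\mathrm{sc}=\int B\Sigma_\beta\,d\mathrm{sc}.$$
The last equality holds because the first term in brackets is $\int_{q_*}^1K_{\chi(q)}dq$.

Chernoff's bound with a small $\varepsilon$ now shows that $\Pi(u^TB(J)u<\int B\Sigma_\beta\,d\mathrm{sc}-\delta)$ is exponentially small. Since $|u|=1$ and $\int\Sigma_\beta\,d\mathrm{sc}=1$, adding a constant to $B$ does not change this event. Applying the bound to $\mathrm{const}\pm B$ proves (i).

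**Step 4. Two replicas.** Let $\beta<1$, $\Sigma=\Sigma_\beta(J)$ and $v=\sqrt d\,\Sigma^{-1/2}u$. We claim that for each $\varepsilon>0$ and each sufficiently small $t>0$, w.h.p.,
$$\iint e^{t\,v\cdot v'}d\Pi\,d\Pi\le e^{dt^2(1/2+\varepsilon)}. \tag{18}$$

Write $q=u\cdot u'$ and $\Pi_2(du)=\exp(\frac{d\beta}2u^TJu-\frac{d\beta^2}4)du$. Expand the moment generating function of each summand to second order. This gives
$$E[\Pi\otimes\Pi\mid J]=e^{d\zeta(q)+o(d)}\,\Pi_2\otimes\Pi_2,\qquad E[\Pi\otimes\Pi]=e^{d\beta^2\xi(q)+o(d)}\,du\,du'.$$

Fix $q_0>0$. We have $\xi(q)\le-\frac12\log(1-q^2)$, and under $du\,du'$ the density of $q$ is proportional to $(1-q^2)^{(d-3)/2}$. So the region $|q|>q_0$ has exponentially small $\Pi\otimes\Pi$ mass. Since $|v\cdot v'|\le4d$ w.h.p., this region is negligible in (18) once $t$ is small.

On $|q|\le q_0$ we have $\zeta(q)\le q^4\le q_0^2q^2$. By (4), $\tau\log\Sigma^{-1}\to\beta^2/2$. Compare densities on the shell $1-1/d\le|u|\le1$. At the cost of a factor $e^{o(d)}$, we may replace $\Pi_2$ by $\mathcal N(0,\Sigma/d)$ restricted to the unit ball. Under the unrestricted Gaussian law, $v$ and $v'$ are standard Gaussian vectors.

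Take conjugate exponents $p=1+\varepsilon$ and $p'$, and choose $q_0$ with $p'q_0^2\|\Sigma\|\le1/4$. Hölder's inequality bounds the Gaussian integral by
$$(1-p^2t^2)^{-d/(2p)}\,\big(E\,e^{p'dq_0^2q^2}\mathbf 1_{\{|u'|\le1\}}\big)^{1/p'}.$$
The second factor is bounded, since given $u'$ the variable $q$ is Gaussian with variance at most $\|\Sigma\|/d$. Markov's inequality proves (18).

**Step 5. Proof of (ii).** Consider the Hilbert space with reproducing kernel $e^{a\cdot a'}$. For symmetric $A$ with $\|A\|<1$, the function $a\mapsto e^{a^TAa/2}$ has squared norm $\det(I-A^2)^{-1/2}$. This follows by diagonalizing $A$ and expanding in monomials. The Cauchy-Schwarz inequality therefore gives, simultaneously for all such $A$,
$$\Big(\int e^{t\,v^TAv/2}d\Pi\Big)^2\le\det(I-A^2)^{-1/2}\iint e^{t\,v\cdot v'}d\Pi\,d\Pi .$$

Let $\|C\|\le1$ and $\delta\le1$, and take $A=t(I+\delta C)$. Let
$$\mathcal A=\{v^TCv\ge\mathrm{tr}\,C+\delta d,\ |v|^2\ge(1-\varepsilon)d\}.$$
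Taking logarithms and using (18),
$$\frac2d\log\Pi(\mathcal A)+t^2\big(1-\varepsilon+\delta\tau C+\delta^2\big)\le\frac{t^2}2\big(1+2\delta\tau C+\delta^2\big)+t^2\Big(\frac12+\varepsilon\Big)+O(t^4).$$
With $\varepsilon=\delta^2/8$, this gives $\frac2d\log\Pi(\mathcal A)\le-t^2\delta^2/4+O(t^4)$, uniformly in $C$.

By (i) with $B(\lambda)=1+\beta^2-\beta\lambda$, the set $\{|v|^2<(1-\varepsilon)d\}$ is exponentially small. Apply the resulting bound to $\pm\Sigma^{1/2}C\Sigma^{1/2}/\|\Sigma\|$ in place of $C$ to obtain (ii). ∎

### B.6 Proof of Theorem 3

Part (a) was proved in B.4. It lets us replace each row of $W$ by $\rho u_j$, where $u_j=w_j/|w_j|$. This changes $S$ by $o_P(d)$ in trace norm, which affects none of the remaining statements. So let
$$S=\frac{\rho^2d}{2N}\sum_ju_ju_j^T,\qquad D=\frac{\rho^2d}{2N}\sum_ja_ju_ju_j^T .$$

**A comparison with Gaussian rows.** The following argument is in the spirit of Bai and Zhou (2008). Let $B>0$ be continuous, and suppose that for some $\delta\ge0$,
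$$\frac1{2N}\sum_jE_P\sup_{\|C\|\le1}E_P\Big[\big|u_j^TCu_j-\tau(CB(a_jJ))\big|\ \Big|\ \theta_1,\dots,\theta_{j-1}\Big]\le\delta+o_P(1). \tag{19}$$
Replace $u_{2N},\dots,u_1$, in this order, by independent $\mathcal N(0,B(a_jJ)/d)$ vectors.

Adding $vv^T$ to a nonnegative matrix with resolvent $\mathcal R$ changes the trace of the resolvent by $-v^T\mathcal R^2v/(1+v^T\mathcal Rv)$. This quantity is bounded by $1/\mathrm{Im}\,\mathsf z$, and its denominator has modulus at least $\mathrm{Im}\,\mathsf z/|\mathsf z|$. At step $j$, the resolvent involves only earlier neurons and independent Gaussian vectors. So (19) shows that the Stieltjes transform changes by at most $C_{\mathsf z}\delta+o_P(1)$ in conditional mean.

For the Gaussian matrix, we may replace the eigenvalues of $J$ by symmetric quantiles of $\mathrm{sc}$. The system in (A2) is then invariant under exchanging the signs, so $\delta_+=\delta_-$. It reduces to the equation of $F_{c,\nu}$, where $\nu$ is the law of $\frac{\rho^2}2[B(\lambda)+B(-\lambda)]$.

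**Proof of (b).** By the chain rule and Proposition 6, the conditional law of $\theta_j$ given the earlier neurons has relative entropy $o_P(d)$ with respect to $Q_{a_j}$, on average over $j$. Proposition 7(ii) and (16) then give (19) with $B=\Sigma_\beta$ and $\delta=0$.

**Proof of (c).** We first show that $D$ is not concentrated on $k$ directions. By (a), w.h.p. $f/\alpha$ lies in a fixed multiple of the convex hull of $\{\pm\sigma(\theta\cdot\tilde x):|\theta|\le1\}$. Symmetrization and contraction bound the uniform deviation of the empirical mean of $(-yf/\alpha)_+$ by $O_P(\sqrt{d/n})=O_P(1/\alpha)$.

Also $(-t)_+\le\ell(t)$ and $L_n=O_P(1)$. So $E_{x,y}(-yf)_+=O_P(1)$ for a fresh sample. Both labels have conditional probability bounded below on $\{|s|\le1\}$. Hence $f_1=\alpha^{-1}f\mathbf 1_{\{|s|\le1\}}$ has $L^1$ norm $O_P(1/\alpha)$ and $L^2$ norm $O_P(1)$.

For $\|C\|_F\le1$, all moments of $z^TCz-\mathrm{tr}\,C$ are bounded. Hölder's inequality and interpolation between $L^1$ and $L^2$ show that $\tilde D=E_x[f_1\,(zz^T-I)]$ satisfies
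$$\|\tilde D\|_F=O_P(\alpha^{-1+\epsilon/2})=o_P(k^{-1/2}).$$
Gaussian integration by parts gives
$$\tilde D=\frac1N\sum_ja_j|w_j|\,E_s\Big[\mathbf 1_{\{|s|\le1\}}e^{-(b_j+m_js)^2/(2|w_j|^2)}\Big]u_ju_j^T .$$
By (a), $D/d$ is within $o_P(1)$ of a constant multiple of $\tilde D$ in trace norm.

Let $\mathcal E$ be the projection onto the orthogonal complement of the top $k$ eigenvectors of $S$. The trace norm of $\tilde D-\mathcal E\tilde D\mathcal E$ is at most $2\sqrt k\|\tilde D\|_F$. Hence $D-\mathcal ED\mathcal E$ has trace norm $o_P(d)$.

Now let $B$ be odd and continuous, with $|B|\le1$ and support of semicircle mass less than $t$. We have $-S\preceq D\preceq S$ and $k=o(d)$. So w.h.p.
$$\frac1d\sum_{k<j\le td}\lambda_j\ge\tau\big(|B|(J)\,\mathcal ES\mathcal E\big)\ge\tau\big(B(J)\,\mathcal ED\mathcal E\big)=\tau(B(J)D)-o_P(1).$$
By Proposition 7(i) and (16), $\tau(B(J)D)\to\rho^2\int B\Sigma_\beta\,d\mathrm{sc}$.

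Let $B$ approach $\mathbf 1_{\mathcal I}-\mathbf 1_{-\mathcal I}$, where $\mathcal I$ is the upper interval of semicircle mass $t/2$. Since $\Sigma_\beta$ is convex, $\Lambda_\beta(t)=\int_{\mathcal I\cup-\mathcal I}\Sigma_\beta\,d\mathrm{sc}$. Since $\Sigma_\beta\le1$ on $[-2,0]$, the limit of $\int B\Sigma_\beta\,d\mathrm{sc}$ is at least $\Lambda_\beta(t)-t$. As $\tau(S)=\rho^2$, this proves (c).

**Proof of (d).** Take the product law of Proposition 5, which is an equilibrium by Proposition 6. Up to weight $1/\alpha$, $\pi_\pm$ is a mixture over vectors $r$ of the martingale laws built from $\pm r$.

As $\delta\to0$ slowly, $\Sigma^g\to\Sigma_\beta$ in $L^1(\mathrm{sc})$. Moreover, $(\Sigma^g)'\ge c_0>0$ on $[-2,2]$, with $c_0$ independent of $d$. Truncate the eigenvalues of $J$ and of each $J_r$ to $[-2,2]$. This changes $J$ by $o_P(1)$ in norm, and does not affect (14).

By Proposition 7(i) and (16), $u^TJu\to\int\lambda\Sigma_\beta\,d\mathrm{sc}>0$ in probability under $\pi_+$. The components with $\|r\|<\delta$ are isotropic, so their total weight vanishes. By (14), for all components but a vanishing weight,
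$$\tau(J\Sigma^g(J_r))=\int\lambda\Sigma_\beta\,d\mathrm{sc}+o(1)=\tau(J_r\Sigma^g(J_r))+o(1).$$

Let $\Xi$ be an antiderivative of $\Sigma^g$. Klein's trace inequality gives
$$\frac{c_0}2\tau[(J-J_r)^2]\le\tau\,\Xi(J)-\tau\,\Xi(J_r)-\tau[\Sigma^g(J_r)(J-J_r)].$$
The right side tends to $0$, because both matrices have asymptotically semicircular spectra. Thus $B(\pm J_r)-B(\pm J)$ has trace norm $o(d)$ for each fixed Lipschitz function $B$.

With (14), this gives (19) for each Lipschitz $B>0$, with $\int|B-\Sigma_\beta|\,d\mathrm{sc}$ in place of $\delta$. Let $B\to\Sigma_\beta$ in $L^1(\mathrm{sc})$. The weak continuity of $\nu\mapsto F_{c,\nu}$ completes the proof. ∎

### B.7 Proof of Corollary 4

Theorem 3(a) gives the limit $\rho^2=1+\beta\Phi'(\beta)$. This is continuous and strictly increasing in $\beta$, and equals $\pi/2$ at $\beta=1$. By Proposition 1, it determines $\mu$ and $\omega$ continuously.

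The training mean squared residual tends to $R=E[\psi_\omega^2\eta(1-\eta)]$. The test mean squared residual of any classifier is at least $E[\eta(1-\eta)]$. Subtracting gives the bound. ∎
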